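# ESTIMATION OF ERRORS-IN-VARIABLES PARTIALLY LINEAR ADDITIVE MODELS BY UNEQUAL REPLICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider partially linear additive models whose nonparametric predictors are observed with error but can be measured repeatedly, and ask how an expected total of $N$ readings should be spread over subjects. The errors are classical and centred, with six moments and unknown distribution. The design density is Lipschitz and bounded away from zero, and the additive nuisance functions have Hölder smoothness $s\in[1/2,2]$. For $s>3/2$ and any $\kappa>0$, we show that $n$ subjects with $1+\kappa$ readings on average give a $\sqrt n$-consistent, asymptotically normal estimator of the parametric part. We then find the minimax rate jointly over designs and estimators. It is $N^{-1/2}+N^{-4s/(4s+5)}$ if the numbers of readings are assigned in advance. It is $N^{-1/2}+N^{-s/(s+1)}$ if they are chosen sequentially, up to a logarithmic factor at $s=1$. These rates do not improve when the errors are known and have independent coordinates with finite Fisher information. With normal errors, equal replication gives only $N^{-s/(2s+1)+o(1)}$.

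*Key words and phrases:* Errors in variables, minimax rate, multilevel Monte Carlo, repeated measurements, sequential design, unbiased scoring.

## 1. Introduction

This paper concerns a design problem in errors-in-variables regression. When a predictor is measured once with additive error, the attainable accuracy depends on how fast the characteristic function of the error decays. For normal errors, nonparametric rates are logarithmic, see Carroll and Hall (1988) and Fan and Truong (1993). For decay of order $|t|^{-\beta}$, Butucea (2007) found that $\sqrt n$-consistent estimation of a quadratic functional requires smoothness $\beta+1/4$. Repeated measurements are commonly used to learn the error distribution, as in Delaigle, Hall and Meister (2008), and a deconvolution problem then remains.

We study the model

$$Y=\boldsymbol\theta^\top\mathbf X+m(\mathbf Z)+\varepsilon,\qquad m(\mathbf z)=m_0+m_1(z_1)+\cdots+m_d(z_d),\tag{1.1}$$

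where $\mathrm E(\varepsilon|\mathbf X,\mathbf Z)=0$, $\mathbf Z\in[0,1]^d$, and the predictors are seen only as $\mathbf X^*=\mathbf X+\mathbf U$ and $\mathbf Z^*=\mathbf Z+\mathbf V$. Liang, Härdle and Carroll (1999) and Zhu and Cui (2003) treated $d=1$, the former with $\mathbf V=\mathbf 0$. The closest work is Lee, Han and Park (2018). For twice differentiable components and a known error distribution, they estimate $\boldsymbol\theta$ at the rate $n^{-1/2}$ if $\beta<1/2$, and at the rate $n^{-1/(1+2\beta)}$, up to a logarithm, otherwise. The condition $\beta<1/2$ forces the error density to be unbounded. For Laplace errors their exponent is $1/5$, and normal errors are not covered. Han, Müller and Park (2018) and Jeon and Van Bever (2022) study additive models in which the errors of all subjects vanish asymptotically.

We ask how much re-measurement is needed to remove the restriction on $\beta$. Suppose that $Y$ and $\mathbf X^*$ are recorded once per subject, that we may take readings $\mathbf Z^*_r=\mathbf Z+\mathbf V_r$, $r=1,2,\ldots$, and that the expected total number of readings is at most $N$.

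Let $\mathcal H$ be the space of square integrable additive functions, and let $\boldsymbol\eta$ and $\xi$ be the projections of $\mathrm E(\mathbf X|\mathbf Z=\cdot)$ and $\mathrm E(Y|\mathbf Z=\cdot)$ onto $\mathcal H$. Like Lee, Han and Park (2018), we start from

$$\mathrm E\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}\{Y-\xi(\mathbf Z)\}=\mathbf D\boldsymbol\theta,\qquad \mathbf D=\mathrm E\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}^\top.\tag{1.2}$$

We assume that $m$ and $\boldsymbol\eta$ have Hölder smoothness $s\in[1/2,2]$, that $\mathbf Z$ has a Lipschitz density bounded away from zero, and that $\mathrm{var}(\mathbf U)$ is known. The $\mathbf V_r$ are i.i.d., independent of the other variables, and centred with six moments. Section 4 gives the full conditions.

For $s>3/2$, an arbitrarily small proportion of extra readings gives a $\sqrt n$-consistent and asymptotically normal estimator. The distribution of $\mathbf V$ may be unknown, may be normal, and may have dependent coordinates. For general $s$, the minimax rates over designs and estimators are as follows, for every fixed $d$.

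| Numbers of readings | Minimax rate | Rate $N^{-1/2}$ |
|---|---|---|
| equal for all subjects | $N^{-s/(2s+1)+o(1)}$ | never |
| assigned in advance | $N^{-1/2}+N^{-4s/(4s+5)}$ | if and only if $s\ge5/4$ |
| chosen sequentially, $s\neq1$ | $N^{-1/2}+N^{-s/(s+1)}$ | if $s>1$, not if $s<1$ |

At $s=1$ our sequential bounds differ by a factor $\log^2N$. The first row remains true for known normal errors. The other two remain true for every known error distribution with independent coordinates and finite Fisher information. Thus Laplace and normal errors lead to the same rates once the design is optimized.

Our method borrows from nested simulation. The unbiased score in Section 2 is the randomized multilevel estimator of Rhee and Glynn (2015), in the antithetic form given by Blanchet, Glynn and Pei (2019). Our screening rule adapts the adaptive inner sampling of Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Among recent preprints, arXiv:2612.50815 uses a geometric allocation of replicates to estimate a distribution of latent means. The preprints arXiv:2612.41514 and arXiv:2612.49824 compare replication rules with and without sequential decisions, for latent success probabilities and for a testing problem, respectively.

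In (1.2) the functions to be evaluated at $\mathbf Z$ are themselves unknown, and this produces the threshold $5/4$. Our second-order correction and random-sign lower bound follow ideas of Bickel and Ritov (1988) and Robins et al. (2008, 2009). Butucea, Rohde and Steinberger (2023) found an analogous pair of thresholds for non-interactive and interactive estimation under local privacy.

## 2. Replication Designs and Unbiased Scoring

Subjects are i.i.d. At each step a *sequential* design enrols a new subject and takes its first reading, takes another reading on any enrolled subject, or stops. The choice may depend on all earlier observations and on independent randomization. Let $R_i$ be the number of readings on subject $i$, with $R_i=0$ if it is not enrolled. The design is *preassigned* if the $R_i$ are chosen, possibly at random, independently of the data. It is *balanced* if a fixed number of subjects all receive the same fixed number of readings. It has *budget* $N$ if $\mathrm E\sum_iR_i\le N$ under every distribution in the model.

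The kernel of Han and Park (2018) is designed for two purposes: to preserve constants, and to give scores whose conditional mean is free of the measurement error. Replicates achieve both without deconvolution.

Let $f$ be a function on $\mathbb R^d$ that is bounded and has bounded continuous derivatives up to order two. Let $\bar{\mathbf Z}_t$ be the mean of the first $4^t$ readings of a subject. For $t\ge1$, let $\bar{\mathbf Z}_t^{(1)},\ldots,\bar{\mathbf Z}_t^{(4)}$ be the means of the four quarters of those readings, and put

$$\Delta_tf=f(\bar{\mathbf Z}_t)-\frac14\sum_{a=1}^4f(\bar{\mathbf Z}_t^{(a)}).$$

Given a base level $\ell\ge0$, draw an independent integer $T\ge\ell$ with $\pi_t=P(T=t)>0$ for all $t>\ell$. Take $4^T$ readings and form

$$f(\bar{\mathbf Z}_\ell)+1(T>\ell)\,\pi_T^{-1}\Delta_Tf.\tag{2.1}$$

This is linear in $f$ and equals one when $f=1$. Given $(Y,\mathbf X^*,\mathbf Z)$, the mean of $|\Delta_tf|$ is $O(4^{-t})$, and the mean of $\Delta_tf$ is that of $f(\bar{\mathbf Z}_t)-f(\bar{\mathbf Z}_{t-1})$. The sum telescopes, so (2.1) has conditional mean $f(\mathbf Z)$. We use three versions.

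The *light score* $f^\star$ has $\ell=0$ and $\pi_t=\kappa4^{-t}/\{t(t+1)\}$ for $t\geq1$, where $0<\kappa\le1$. It uses at most $1+\kappa$ readings on average.

The *deep score* $f^{[\ell]}$ has $\pi_t=7\cdot8^{\ell-t}$ for $t>\ell$. It uses $7\cdot4^\ell$ readings on average.

The *screened score* at $(\ell,j,x)$ is meant for functions supported near $z_j=x$. Draw an independent uniform variable $\Upsilon$ on $[0,1]$ and put

$$A_t=\max_{0\le u\le t}\bigl\{1+2^{(3u-\ell)/2}|\bar Z_{u,j}-x|\bigr\}^2,\qquad 0\le t\le\ell .$$

After $4^t$ readings, abandon the subject if $\Upsilon>1/A_t$. If the subject survives $t=\ell$, compute $f^{[\ell]}$ from fresh readings. The score is $A_\ell1(\Upsilon\le1/A_\ell)f^{[\ell]}$. Integrating out $\Upsilon$ shows that it also has conditional mean $f(\mathbf Z)$. Only this version needs a sequential design.

## 3. Estimation of the Parametric Part

Let $\mathbf W=(\mathbf X^{*\top},Y)^\top$. For $W=\mathbf a^\top\mathbf W$ with $|\mathbf a|\le2$, let $\mu$ be the projection of $\mathrm E(W|\mathbf Z=\cdot)$ onto $\mathcal H$, and put

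$$\Psi=\mathrm E\{W-\mu(\mathbf Z)\}^2=\mathbf a^\top\mathbf S\mathbf a .$$

By (1.2), the symmetric matrix $\mathbf S$ has blocks $\mathbf S_{XX}=\mathbf D+\boldsymbol\Sigma_{\mathbf U}$ and $\mathbf S_{XY}=\mathbf D\boldsymbol\theta$, where $\boldsymbol\Sigma_{\mathbf U}=\mathrm{var}(\mathbf U)$. Each estimator of $\Psi$ below is a quadratic form in $\mathbf a$. With $\hat{\mathbf S}$ its symmetric matrix, we estimate $\boldsymbol\theta$ by

$$(\hat{\mathbf S}_{XX}-\boldsymbol\Sigma_{\mathbf U})^{-1}\hat{\mathbf S}_{XY}.\tag{3.1}$$

The inverse of a singular matrix is taken to be zero.

We use the orthonormal wavelets $\psi_{\ell k}$, $\ell\ge\ell_0$, $1\le k\le2^\ell$, of Cohen, Daubechies and Vial (1993) on $[0,1]$, chosen to be $C^2$ with at least two vanishing moments. They are dilated translates of finitely many functions, so they have $C^2$ extensions to $\mathbb R$ with

$$|\psi^{(q)}_{\ell k}(x)|\le C2^{(q+1/2)\ell}\,1(|x-k2^{-\ell}|\le C2^{-\ell}),\qquad q=0,1,2.\tag{3.2}$$

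A function with Hölder seminorm one of order $s\le2$ has coefficients bounded by $C2^{-(s+1/2)\ell}$.

For $\lambda=(j,\ell,k)$, put $\psi_\lambda(\mathbf z)=\psi_{\ell k}(z_j)$ and $x_\lambda=k2^{-\ell}$. Let $\Lambda_\ell$ be the set of the $d2^\ell$ indices of level $\ell$. Add the constant and, for each coordinate, an orthonormal basis of the centred functions in the coarsest scaling space, extended to compactly supported $C^2$ functions. We assign these finitely many functions the level $\ell_0-1$. The result is an orthonormal basis of $\mathcal H$ for Lebesgue measure. Let $\mathbf B$ be the vector of its elements of level less than $J$.

**First stage.** Enrol $n$ subjects, use light scores, and put

$$\hat{\mathbf G}=\frac1n\sum_{i=1}^n(\mathbf B\mathbf B^\top)^{\star i},\qquad \hat{\mathbf c}=\frac1n\sum_{i=1}^nW^i\mathbf B^{\star i},\qquad \tilde\Psi=\frac1n\sum_{i=1}^n(W^i)^2-\hat{\mathbf c}^\top\hat{\mathbf G}^{-1}\hat{\mathbf c}.\tag{3.3}$$

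Call the resulting estimator $\tilde{\boldsymbol\theta}$, and let $\hat\mu=\hat{\mathbf c}^\top\hat{\mathbf G}^{-1}\mathbf B$.

We estimate the density $p_j$ of $Z_j$ at $x$ by $\sum_aB_a(x)\,n^{-1}\sum_iB_a^{\star i}$. The sum is over the constant and the entries of $\mathbf B$ that belong to coordinate $j$. Let $\hat p_\lambda$ be this estimate at $x_\lambda$, truncated to $[1/M,M]$, where $M$ is the constant in (A3) below.

**Second stage.** For small $s$ we must account for the part of $\mu$ that $\mathbf B$ misses. Holding $\hat\mu$ fixed, define

$$b_\lambda=\mathrm E[\{W-\hat\mu(\mathbf Z)\}\psi_\lambda(\mathbf Z)],\qquad H_\ell=\sum_{\lambda\in\Lambda_\ell}b_\lambda^2/\hat p_\lambda .$$

We estimate $\Psi$ by $\hat\Psi=\tilde\Psi-\sum_{\ell=J}^L\hat H_\ell$, where $\hat H_\ell$ estimates $H_\ell$ from new subjects. Take $2^J\asymp n^{1/(2s+4)}$ and $n_\ell=n/(L-\ell+1)^2$.

In the *preassigned* version, $2^L\asymp n^{2/(4s+5)}$. For each $\ell$, enrol two groups of $\lceil n_\ell4^{-\ell}\rceil$ subjects. Let $\hat b_\lambda$ and $\hat b'_\lambda$ be the two group means of $W\psi_\lambda^{[\ell]}-(\hat\mu\psi_\lambda)^{[\ell]}$, and put $\hat H_\ell=\sum_{\lambda\in\Lambda_\ell}\hat b_\lambda\hat b'_\lambda/\hat p_\lambda$. This gives $\hat{\boldsymbol\theta}^{\rm pre}$.

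In the *sequential* version, $2^L\asymp n^{1/(2s+2)}$. For each $\ell$, run $\lceil n_\ell2^{-(2s+2)\ell}\rceil$ independent rounds. In a round, draw one $\lambda=(j,\ell,k)$ uniformly from $\Lambda_\ell$ and enrol two groups of $\lceil2^{(2s+1)\ell}\rceil$ subjects. Compute $\hat b_\lambda$ and $\hat b_\lambda'$ as before, but with scores screened at $(\ell,j,x_\lambda)$. Let $\hat H_\ell$ be the mean of $d2^\ell\hat b_\lambda\hat b'_\lambda/\hat p_\lambda$ over the rounds. This gives $\hat{\boldsymbol\theta}^{\rm seq}$.

**Balanced designs.** Take $4^J\asymp N^{1/(2s+1)}/\log N$ and $r=C_04^J$, where $C_0$ is a large fixed integer. Read each of $n=\lfloor N/(2r)\rfloor$ subjects $2r$ times, and let $\bar{\mathbf Z}'$ and $\bar{\mathbf Z}''$ be the means of the two halves. In (3.3), replace $\mathbf B^\star$ by $\mathbf B(\bar{\mathbf Z}')$, and $(\mathbf B\mathbf B^\top)^\star$ by the symmetric part of $\mathbf B(\bar{\mathbf Z}')\mathbf B(\bar{\mathbf Z}'')^\top$. This gives $\hat{\boldsymbol\theta}^{\rm bal}$.

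## 4. Theoretical Properties

Fix the dimensions, a constant $M$, and $s\in[1/2,2]$. Let $\mathcal P_s$ be the set of distributions that satisfy (1.1) and the following conditions.

(A1) The $\mathbf V_r$ are i.i.d. and independent of $(Y,\mathbf X,\mathbf Z,\mathbf U)$, with $\mathrm E\mathbf V_1=\mathbf 0$ and $\mathrm E|\mathbf V_1|^6\le M$.

(A2) $\mathbf U$ is independent of $(Y,\mathbf X,\mathbf Z)$, with mean zero and known variance $\boldsymbol\Sigma_{\mathbf U}$.

(A3) The density $p$ of $\mathbf Z$ on $[0,1]^d$ satisfies $1/M\le p\le M$ and has Lipschitz constant at most $M$.

(A4) $\mathrm E(|\mathbf W|^4\,|\,\mathbf Z)\le M$.

(A5) The univariate components of $m$ and of each coordinate of $\boldsymbol\eta$ have Hölder norm of order $s$ at most $M$. Order one means Lipschitz, and order two means a Lipschitz derivative.

(A6) The eigenvalues of $\mathbf D$ are at least $1/M$, and $|\boldsymbol\theta|\le M$.

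A superscript $J$ denotes $L^2(p)$ projection onto the span of $\mathbf B$.

**Theorem 1.** *Assume* (A1)–(A6) *with $s>3/2$. The Lipschitz condition in* (A3) *may be dropped. Fix $\kappa\in(0,1]$ and let $2^J\asymp n^{1/6}/\log n$. Then $\tilde{\boldsymbol\theta}$ uses at most $(1+\kappa)n$ readings in expectation, and*

$$\sqrt n(\tilde{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf D^{-1}\boldsymbol\Omega\mathbf D^{-1}).\tag{4.1}$$

*Here $\boldsymbol\Omega$ is the finite limit, as $J\to\infty$, of the variance of the light score of $\mathbf z\mapsto\{\mathbf X^*-\boldsymbol\eta^J(\mathbf z)\}\{Y-\boldsymbol\theta^\top\mathbf X^*-m^J(\mathbf z)\}$.*

**Theorem 2.** *The two-stage designs have budget $O(n)$, and the following hold uniformly over $\mathcal P_s$.*

(i) $\hat{\boldsymbol\theta}^{\rm pre}-\boldsymbol\theta=O_p(n^{-1/2}+n^{-4s/(4s+5)})$.

(ii) $\hat{\boldsymbol\theta}^{\rm seq}-\boldsymbol\theta=O_p(n^{-1/2}+n^{-s/(s+1)})$ *if $s\ne1$. The error is $O_p(n^{-1/2}\log^2n)$ if $s=1$.*

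(iii) $\hat{\boldsymbol\theta}^{\rm bal}-\boldsymbol\theta=O_p(N^{-s/(2s+1)}\log^4N)$.

*For each distribution in $\mathcal P_s$,* (4.1) *also holds for $\hat{\boldsymbol\theta}^{\rm pre}$ if $s>5/4$, and for $\hat{\boldsymbol\theta}^{\rm seq}$ if $s>1$.*

For a model and a class of designs, define the *minimax error* $\delta_N$ as the infimum of all $\delta$ such that some design with budget $N$ and some estimator satisfy $P(|\hat{\boldsymbol\theta}-\boldsymbol\theta|>\delta)\le1/4$ throughout the model.

For the lower bounds, fix distributions of $\mathbf U$ and $\mathbf V_1$ as in (A1) and (A2), with $\mathrm E|\mathbf U|^4<\infty$. Suppose that the first coordinate of $\mathbf V_1$ is independent of the others and has an absolutely continuous density $p_V$ with $I=\int(p_V')^2/p_V<\infty$. Let $\mathcal P_s^0\subset\mathcal P_s$ be the submodel with these known error distributions, with $\mathbf Z$ uniform, and with $\varepsilon$ independent of $(\mathbf X,\mathbf Z)$.

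**Theorem 3.** *If $M$ is large enough, there is $c>0$ such that, in the model $\mathcal P^0_s$,*

$$\delta_N^{\rm pre}\ge c\,(N^{-1/2}+N^{-4s/(4s+5)}),\qquad \delta_N^{\rm seq}\ge c\,(N^{-1/2}+N^{-s/(s+1)}).$$

*If $p_V$ is normal, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that $\delta_N^{\rm bal}\ge c_\epsilon N^{-s/(2s+1)-\epsilon}$. In that case, preassigned designs with all $R_i\le N^{1/(2s+1)-\epsilon}$ have minimax error at least $c_\epsilon N^{-s/(2s+1)}$.*

Theorems 2 and 3 establish the table in Section 1 for every model between $\mathcal P_s^0$ and $\mathcal P_s$, with $p_V$ normal for the first row. Our unequal designs read a few subjects many times. The last statement of Theorem 3 shows that preassigned designs cannot avoid this under normal errors. The estimators in Theorem 2 are tuned using $s$ and $M$, while that in Theorem 1 uses neither.

Informally, the thresholds arise as follows. Oscillations at frequency $K$ contribute $K^{-2s}$ to (1.2), and locating a subject to within $1/K$ takes $K^2$ readings. A preassigned design therefore has $N/K^2$ useful subjects scattered over $K$ cells, which gives an error of order $K^{5/2}/N$. A sequential design can find a similar number of subjects in one randomly chosen cell, which reduces this to $K^2/N$.

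We now prove Theorems 1 and 2. Write $\|\cdot\|_2$ and $\|\cdot\|_p$ for the $L^2$ norms on $[0,1]^d$ under Lebesgue measure and under $p$. For scalar or array-valued $f$, with $|\cdot|$ the Euclidean norm, put

$$\|f\|_{(\ell)}=\max_{0\le q\le2}2^{-q\ell}\sup_{\mathbf v\in\mathbb R^d}\|\nabla^qf(\cdot+\mathbf v)\|_2,\qquad [f]_\ell=\max_{0\le q\le2}2^{-q\ell}\sup_{\mathbb R^d}|\nabla^qf|.$$

Both are nonincreasing in $\ell$. Also $\|f\|_{(\ell)}\le[f]_\ell$ and $\|fg\|_{(\ell)}\le C\|f\|_{(\ell)}[g]_\ell$. Constants and $O_p$ bounds are uniform over $\mathcal P_s$, and may depend on $\kappa$.

Since $\xi=\boldsymbol\theta^\top\boldsymbol\eta+m$, the wavelet coefficients of $\mu$ satisfy $|\mu_\lambda|\le C2^{-(s+1/2)\ell}$. Let $F_J$ be the expansion of $\mu$ truncated to levels below $J$, and put

$$p_\lambda=p_j(x_\lambda),\qquad \zeta_J=W^2-2W(\mu^J)^\star+\{(\mu^J)^2\}^\star,\qquad \tau_J=\sum_{\ell=1}^J\ell\,2^{(1-s)\ell}.$$

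The lemmas are proved in the Supplementary Materials.

**Lemma 1.** *For every $\ell\ge1$,*

$$\mathrm E|Wf^\star|^2\le C\ell^24^\ell\|f\|^2_{(\ell)},\qquad \mathrm E|Wf^{[\ell]}|^2\le C\|f\|^2_{(\ell)}.$$

*The screened score uses at most $C2^\ell$ readings in expectation. It obeys the second bound if $f$ vanishes where $|z_j-x|>C2^{-\ell}$. All of this also holds with $W$ replaced by one.*

**Lemma 2.** (a) *We have $[\mathbf B]_J\le C2^{J/2}$. If $f$ is a combination of basis functions of level at most $\ell$ with coefficient vector $\mathbf v$, then $\|f\|_{(\ell)}\le C|\mathbf v|$ and $[f]_\ell\le C2^{\ell/2}|\mathbf v|$.*

(b) *We have $\|\mu-F_J\|_2+\|\mu-\mu^J\|_2\le C2^{-sJ}$, $[F_J]_J+[\mu^J]_J\le C$, and $\sup|\nabla^2F_J|\le CJ2^{(2-s)J}$.*

(c) *We have $\mathrm E\zeta_J^2\le C\tau_J^2$. If $s>1$, then $\zeta_J$ converges in $L^2$.*

**Lemma 3.** *For $g$ in the span of $\mathbf B$ and $\ell\ge J$,*

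$$\sum_{\lambda\in\Lambda_\ell}\bigl(\langle\mu-g,\psi_\lambda\rangle_p-p_\lambda\mu_\lambda\bigr)^2\le C4^{-\ell}\|\mu-g\|_2^2 .$$

*Proof of Theorem* 1. The error of (3.1) is

$$(\hat{\mathbf S}_{XX}-\boldsymbol\Sigma_{\mathbf U})^{-1}\{(\hat{\mathbf S}-\mathbf S)_{XY}-(\hat{\mathbf S}-\mathbf S)_{XX}\boldsymbol\theta\}\tag{4.2}$$

whenever the inverse exists. By polarization and (A6), it suffices to study the estimators of $\Psi$.

Let $\mathbf G=\mathrm E\hat{\mathbf G}$. Its eigenvalues lie in $[1/M,M]$. Write $\mu^J=\boldsymbol\alpha^\top\mathbf B$ and $\mathbf e=\hat{\mathbf c}-\hat{\mathbf G}\boldsymbol\alpha$. Then $\mathbf e$ is the mean of $n$ independent copies of the centred vector $W\mathbf B^\star-(\mu^J\mathbf B)^\star$. Lemmas 1 and 2 give

$$\mathrm E|\hat{\mathbf G}-\mathbf G|^2\le CJ^22^{4J}/n,\qquad \mathrm E|\mathbf e|^2\le CJ^22^{3J}/n.\tag{4.3}$$

The first bound tends to zero, both here and for the choice of $J$ in the two-stage designs. Hence the eigenvalues of $\hat{\mathbf G}$ exceed $1/(2M)$ with probability tending to one. On that event, completing the square gives

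$$\tilde\Psi=\frac1n\sum_{i=1}^n\zeta_J^i-\mathbf e^\top\hat{\mathbf G}^{-1}\mathbf e.\tag{4.4}$$

By unbiasedness, $\mathrm E\zeta_J=\Psi+\|\mu-\mu^J\|_p^2$. Therefore

$$\tilde\Psi-\Psi=\frac1n\sum_{i=1}^n(\zeta^i_J-\mathrm E\zeta_J)+\|\mu-\mu^J\|_p^2+O_p(J^22^{3J}/n).\tag{4.5}$$

For $s>3/2$ and $2^J\asymp n^{1/6}/\log n$, the last two terms are $o_p(n^{-1/2})$. By Lemma 2(c), replacing $\zeta_J$ by its $L^2$ limit changes the first term by $o_p(n^{-1/2})$. The central limit theorem and (4.2) now give (4.1). Lemmas 1 and 2 do not use the Lipschitz condition on $p$. $\square$

*Proof of Theorem* 2. We have $\sum_\ell n_\ell\le2n$. The second stage costs at most $C(n+4^L)$ readings in expectation in the preassigned version. By Lemma 1 it costs at most $C(n+2^{(2s+2)L})$ in the sequential version. Both are $O(n)$.

We first compare $\sum_\ell H_\ell$ with the bias in (4.5). Note that $2^{3J}/n\asymp2^{-(2s+1)J}$. By (4.3), the coefficient vector of $\hat\mu-\mu^J$ has norm at most $2^{-sJ}$ with probability tending to one. We work on this event. There, Lemma 2 and $s\ge1/2$ give $\|\mu-\hat\mu\|_2\le C2^{-sJ}$ and $[\hat\mu]_J\le C$.

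Since $b_\lambda=\langle\mu-\hat\mu,\psi_\lambda\rangle_p$, Lemma 3 and the Cauchy–Schwarz inequality yield

$$\sum_{\ell=J}^L\sum_{\lambda\in\Lambda_\ell}|b_\lambda^2-p_\lambda^2\mu_\lambda^2|\le C2^{-(2s+1)J},\tag{4.6}$$

$$\sum_{\lambda\in\Lambda_\ell}b_\lambda^2\le C(2^{-2s\ell}+4^{-\ell}2^{-2sJ})\le C2^{-2s\ell},\qquad J\le\ell\le L.\tag{4.7}$$

The last step is immediate for $s\le1$. For $s>1$ it follows from $2^L\le Cn^{1/(2s+2)}$ and $(s-1)/(2s+2)\le s/(2s+4)$.

Applying Lemma 3 to $\mu^J$ gives

$$\|\mu-\mu^J\|_p^2=\langle\mu-\mu^J,\mu-F_J\rangle_p=\sum_{\ell\ge J}\sum_{\lambda\in\Lambda_\ell}p_\lambda\mu_\lambda^2+O(2^{-(2s+1)J}).$$

Before truncation, $\hat p_\lambda$ has bias $O(2^{-J})$ by (A3), and variance $O(J^22^{3J}/n)$ by Lemmas 1 and 2(a). Thus $\mathrm E|\hat p_\lambda-p_\lambda|\le CJ2^{-J}$, and

$$\sum_{\ell=J}^L\sum_{\lambda\in\Lambda_\ell}p_\lambda^2\mu_\lambda^2\,|\hat p_\lambda^{-1}-p_\lambda^{-1}|=O_p(J2^{-(2s+1)J}).$$

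Together with (4.6), these bounds show that

$$\sum_{\ell=J}^LH_\ell=\|\mu-\mu^J\|_p^2+O_p(J2^{-(2s+1)J}+2^{-2sL}).\tag{4.8}$$

Next, condition on the first stage. The $\hat H_\ell$ are then independent with means $H_\ell$. Put $\Gamma_n=\sum_{\ell=J}^L2^{(2-2s)\ell}/n_\ell$.

In the preassigned version, let $f=\sum_{\lambda\in\Lambda_\ell}v_\lambda\psi_\lambda$ with $|\mathbf v|=1$. Then $\|f\|_{(\ell)}+\|\hat\mu f\|_{(\ell)}\le C$. By Lemma 1, the covariance matrix of $(\hat b_\lambda)_{\lambda\in\Lambda_\ell}$ has operator norm at most $C4^\ell/n_\ell$. Independence of the two groups and (4.7) give

$$\mathrm{var}(\hat H_\ell)\le C\{2^{-2s\ell}4^\ell/n_\ell+2^\ell(4^\ell/n_\ell)^2\}.$$

The sum over $\ell$ is at most $C(\Gamma_n+2^{5L}/n^2)\le C(\Gamma_n+2^{-4sL})$.

In the sequential version, Lemma 1 shows that $\hat b_\lambda$ has variance at most $C2^{-(2s+1)\ell}$ given $\lambda$. Write the outcome of a round as

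$$\frac{d2^\ell}{\hat p_\lambda}\Bigl\{(\hat b_\lambda\hat b'_\lambda-b_\lambda^2)+p_\lambda^2\mu_\lambda^2+(b_\lambda^2-p_\lambda^2\mu_\lambda^2)\Bigr\}.$$

By (4.7), the first of these three terms has second moment at most $C2^{-4s\ell}$. The second is bounded by $C2^{-2s\ell}$. After averaging over rounds and summing over $\ell$, these two terms have variance at most $C\Gamma_n$. By (4.6), the corresponding sum of the third terms has absolute mean at most $C2^{-(2s+1)J}$.

In both versions, (4.5) and (4.8) now give

$$\hat\Psi-\Psi=\frac1n\sum_{i=1}^n(\zeta_J^i-\mathrm E\zeta_J)+O_p\bigl(J^22^{-(2s+1)J}+\Gamma_n^{1/2}+2^{-2sL}\bigr).\tag{4.9}$$

The term $2^{-2sL}$ is of order $n^{-4s/(4s+5)}$ in the preassigned version and $n^{-s/(s+1)}$ in the sequential one. The leading average is $O_p(n^{-1/2}\tau_J)$. There are three cases.

If $s>1$, then $\tau_J=O(1)$, $\Gamma_n\le CL^22^{(2-2s)J}/n=o(1/n)$, and $(2s+1)/(2s+4)>1/2$.

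If $s=1$, the terms other than $2^{-2sL}$ are $O_p(n^{-1/2}\log^2n)$.

If $s<1$, then $\Gamma_n\le C2^{(2-2s)L}/n\le Cn^{-2s/(s+1)}$. Also $n^{-1/2}\tau_J\le Cn^{-1/2}J2^{(1-s)J}=o(n^{-s/(s+1)})$, and $(2s+1)/(2s+4)>s/(s+1)$.

This proves (i) and (ii). Strictly above the thresholds, the remainder in (4.9) is $o_p(n^{-1/2})$, and (4.1) follows as before.

For (iii), let $\mathcal Sf(\mathbf z)=\mathrm Ef(\mathbf z+\bar{\mathbf V})$, where $\bar{\mathbf V}$ is a mean of $r$ errors. Since the errors are centred, Taylor's formula gives

$$\|\mathcal Sf-f\|_2\le Cr^{-1}\sup_{\mathbf v}\|\nabla^2f(\cdot+\mathbf v)\|_2 .$$

For large $C_0$, Lemma 2(a) makes this at most $\|f\|_2/2$ on the span of $\mathbf B$. Hence $\mathbf G=\mathrm E\hat{\mathbf G}=\mathrm E\{\mathcal S\mathbf B(\mathbf Z)\,\mathcal S\mathbf B(\mathbf Z)^\top\}$ has eigenvalues bounded away from zero. Lemma 2(b) gives $\|\mathcal SF_J-\mu\|_2\le CJ2^{-sJ}$.

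Choose $g=\boldsymbol\alpha^\top\mathbf B$ so that $\mathcal Sg$ is the $L^2(p)$ projection of $\mu$ onto the span of the additive functions $\mathcal S\mathbf B$. The coefficient vector of $g-F_J$ then has norm at most $CJ2^{-sJ}$, so $\sup|g|\le CJ$. Identity (4.4) holds with this $\boldsymbol\alpha$ and

$$\zeta_J=W^2-2Wg(\bar{\mathbf Z}')+g(\bar{\mathbf Z}')g(\bar{\mathbf Z}'').$$

This variable has mean $\Psi+O(J^22^{-2sJ})$ and variance $O(J^4)$. Moreover, $\mathbf e$ is centred, $\mathrm E|\mathbf e|^2\le CJ^22^J/n$, and $\mathrm E|\hat{\mathbf G}-\mathbf G|^2\le C4^J/n\to0$. The error is therefore $O_p\{J^2(n^{-1/2}+2^{-2sJ})\}$, which proves (iii). $\square$

## 5. Lower Bounds

We prove Theorem 3. We may take $X$ and $Z$ scalar and $U=0$. To see this, let the other coordinates of $\mathbf X$ be independent random signs with coefficient zero, and let nothing depend on $Z_2,\ldots,Z_d$. The statistician can then simulate these variables, their readings and $\mathbf U$.

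Let $\varphi$ be the logistic density. Let $\omega$ be infinitely differentiable and supported in $(0,1)$, with $\omega(1-z)=-\omega(z)$ and $\int\omega^2=1$. For an integer $K$, a small constant $c_0$ and $\sigma\in\{-1,1\}^K$, put

$$a=c_0K^{-s},\qquad h_\sigma(z)=a\sum_{k=1}^K\sigma_k\,\omega(Kz-k+1).$$

Under $P_\sigma$, let $X\in\{-1,1\}$ have conditional mean $h_\sigma(Z)$, and let

$$Y=-a^2X+h_\sigma(Z)+\varepsilon,$$

where $\varepsilon$ is independent of $(X,Z)$ with density $\varphi$. Under $P_0$, let $X$, $Y$ and $Z$ be independent, with $X$ a random sign and $Y$ of density $\bar\varphi(y)=\int_0^1\varphi\{y-a\omega(z)\}\,dz$.

These distributions belong to $\mathcal P_s^0$, with $\theta=-a^2$ and $\theta=0$, respectively. Suppose that, for every design in a class, the law of the data under $P_0$ is within $1/4$ in total variation of a mixture of its laws under the $P_\sigma$. Then any estimator errs by at least $a^2/2$ with probability at least $3/8$ under one of these distributions, so $\delta_N\ge a^2/2$.

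**Lemma 4.** *With $\mathbf w=(x,y)$, the density of $(\mathbf W,Z)$ under $P_\sigma$ relative to $P_0$ is*

$$1+\gamma_\sigma(\mathbf w,z)=1+\bar g(\mathbf w)+g_0(\mathbf w,z)+\sum_{k=1}^K\sigma_kg_k(\mathbf w,z),$$

*where $|\bar g|\le Ca^4$, $|g_0|\le Ca^2$ and $|g_k|\le Ca$. For $k\ge1$, the $g_k$ are translates of one another in $z$, supported on the cells $[(k-1)/K,k/K]$. Each of $g_0,\ldots,g_K$ integrates to zero in $z$ over every cell. The functions $\bar g$ and $g_0$ are even in $\mathbf w$, and $g_1,\ldots,g_K$ are odd in $\mathbf w$.*

Let $\mathcal F$ be the $\sigma$-field of all the data, and put $T_ig=\mathrm E_0\{g(\mathbf W^i,Z^i)|\mathcal F\}$. The next lemma uses the integration by parts that underlies the van Trees inequality, see Gill and Levit (1995).

**Lemma 5.** *Let $g$ be bounded, and suppose that $G(\mathbf w,z)=\int_0^zg(\mathbf w,u)\,du$ vanishes at $z=1$. For every sequential design with finite budget,*

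$$\mathrm E_0(T_ig)^2\le I\,\sup G^2\;\mathrm E_0R_i .$$

*If the $R_i$ are nonrandom, $\sup G^2$ may be replaced by $\mathrm E_0G(\mathbf W,Z)^2$.*

*Proof of Theorem* 3. First let $Y=\theta X+\varepsilon$, where $X$ is a random sign, $\varepsilon$ is logistic, and $X,\varepsilon,Z$ are independent. Suppose that the expected number of subjects is at most $n$. By Wald's identity, the Kullback–Leibler divergence between the parameter values $0$ and $\theta$ is at most $Cn\theta^2$. The minimax error is thus at least $cn^{-1/2}$, and in particular at least $cN^{-1/2}$.

*Sequential designs.* The sampling rule cancels from the likelihood ratio of $P_\sigma$ to $P_0$, which equals $\prod_{i:R_i\ge1}(1+T_i\gamma_\sigma)$. The event $R_i\ge1$ is independent of $(\mathbf W^i,Z^i)$, so $\mathrm E_0\sum_{i:R_i\ge1}T_i\gamma_\sigma=0$. For small $c_0$ we have $|\gamma_\sigma|\le1/2$, and $-\log(1+x)\le-x+x^2$ on that range.

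Write $g_\sigma=\sum_k\sigma_kg_k$. The primitive of $g_0$ is bounded by $Ca^2/K$, and $a^4\le K^{-2}$ because $s\ge1/2$. Lemmas 4 and 5 therefore bound the divergence between the laws of the data by

$$\mathrm{KL}(P_0,P_\sigma)\le CNa^4K^{-2}+3\sum_i\mathrm E_0(T_ig_\sigma)^2.\tag{5.1}$$

The primitive of $g_\sigma$ is bounded by $Ca/K$, so the right side is at most $CNa^2K^{-2}$. For $K=\lceil N^{1/(2s+2)}\rceil$ this is at most $Cc_0^2$. With $c_0$ small, Pinsker's inequality gives $\delta_N^{\rm seq}\ge a^2/2\ge cN^{-s/(s+1)}$.

*Preassigned designs.* The $R_i$ have the same distribution under all hypotheses, and $\sum_iR_i\le10N$ with probability at least $9/10$. Condition on such values. Let $\sigma$ and $\sigma'$ be independent and uniform on $\{-1,1\}^K$. The $\chi^2$ divergence of the uniform mixture from $P_0$ satisfies

$$1+\chi^2=\mathrm E_{\sigma,\sigma'}\prod_i\{1+\mathrm E_0(T_i\gamma_\sigma\,T_i\gamma_{\sigma'})\}\le\mathrm E_{\sigma,\sigma'}\exp\Bigl\{\sum_i\mathrm E_0(T_i\gamma_\sigma\,T_i\gamma_{\sigma'})\Bigr\}.$$

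Under $P_0$, $\mathbf W$ is symmetric and independent of the readings. The even and odd terms of Lemma 4 thus remain orthogonal after $T_i$ is applied. The exponent is consequently at most

$$CNa^4K^{-2}+\sigma^\top\mathbf Q\sigma',\qquad Q_{kk'}=\sum_i\mathrm E_0(T_ig_k\,T_ig_{k'}).$$

On cell $k$, the primitive of $\sum_kv_kg_k$ is bounded by $C|v_k|a/K$. The second part of Lemma 5 gives $0\le\mathbf v^\top\mathbf Q\mathbf v\le CNa^2K^{-3}|\mathbf v|^2$. Since $\mathrm E_{\sigma'}\exp(\sigma^\top\mathbf Q\sigma')\le\exp(|\mathbf Q\sigma|^2/2)$, we obtain

$$\log(1+\chi^2)\le C(Na^4K^{-2}+N^2a^4K^{-5}).$$

For $K=\lceil N^{2/(4s+5)}\rceil$, both terms in parentheses are at most $c_0^4$. With $c_0$ small, the unconditional total variation distance is at most $1/10+\chi/2\le1/4$. Hence $\delta_N^{\rm pre}\ge cN^{-4s/(4s+5)}$.

*Normal errors.* Consider a preassigned design with all $R_i\le N^{1/(2s+1)-\epsilon}$. Fix an integer $q\ge1/\epsilon$, and let $K$ be the least multiple of $2^q$ with $K\ge N^{1/(4s+2)}$. Take the Thue–Morse signs: $\sigma_k=1$ if $k-1$ has an even binary digit sum, and $\sigma_k=-1$ otherwise.

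On each successive block of $2^q$ cells, $g_\sigma$ is obtained, up to sign, by applying $q$ difference operators to a single $g_k$. It is therefore orthogonal there to polynomials of degree less than $q$. Its first $q$ primitives vanish at the ends of the blocks, and the $q$th, denoted by $G_q$, is bounded by $C_qaK^{-q}$.

Let $\mathcal L_i(z)=\prod_{r\le R_i}p_V(Z_r^{*i}-z)$. Integrating by parts $q$ times gives

$$T_ig_\sigma=(-1)^q\,\mathrm E_0\{G_q(\mathbf W^i,Z^i)\,\mathcal L_i^{(q)}(Z^i)/\mathcal L_i(Z^i)\,|\,\mathcal F\}.$$

Given $R_i$, the ratio is $(IR_i)^{q/2}$ times the $q$th Hermite polynomial of a standard normal variable. Its second moment is $q!(IR_i)^q$. Since $(R_i/K^2)^q\le1/N$, the right side of (5.1) is at most $C_qc_0^2$. With $c_0$ small, the minimax error is at least $c_\epsilon N^{-s/(2s+1)}$.

A balanced design either satisfies this bound on the $R_i$ or has fewer than $N^{2s/(2s+1)+\epsilon}$ subjects. In the latter case the bound $cn^{-1/2}$ applies. This completes the proof. $\square$

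## Supplementary Materials

*Proof of Lemma* 1. Let $\rho_t=\max_a|\bar{\mathbf Z}_t^{(a)}-\mathbf Z|$. The Marcinkiewicz–Zygmund inequality gives $\mathrm E\rho_t^q\le C2^{-qt}$ for $0<q\le6$.

Fix the errors and regard $\Delta_tf$ as a function of $\mathbf Z$. Expand each $f(\bar{\mathbf Z}_t^{(a)})$ about $\bar{\mathbf Z}_t$. The linear terms cancel, so the integral form of the remainder and Minkowski's inequality give $\|\Delta_tf\|_2\le C4^\ell\rho_t^2\|f\|_{(\ell)}$. Also $\|\Delta_tf\|_2\le2\|f\|_{(\ell)}$. The errors are independent of $(W,\mathbf Z)$, and $p$ and $\mathrm E(W^2|\mathbf Z)$ are bounded. Hence

$$\mathrm E|W\Delta_tf|^2\le C\min(1,16^{\ell-t})\|f\|_{(\ell)}^2 .$$

Likewise, $\mathrm E|Wf(\bar{\mathbf Z}_t)|^2\le C\|f\|_{(\ell)}^2$ for every $t$. Dividing the display by $\pi_t$ and summing proves the two stated bounds.

For the screened score, $\bar Z_{t,j}$ has a density bounded by $M$, so $\mathrm E(1/A_t)\le2M2^{(\ell-3t)/2}$. The expected number of readings is at most $1+C\sum_{t\le\ell}4^t2^{(\ell-3t)/2}\le C2^\ell$.

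The second moment to be bounded is $\mathrm E(W^2A_\ell|f^{[\ell]}|^2)$, and its three factors are independent given $\mathbf Z$. Bounding the maximum in $A_\ell$ by a sum gives

$$\mathrm E(A_\ell|\mathbf Z)\le C\Bigl(1+4^\ell|Z_j-x|^2+\sum_{t\le\ell}2^{3t-\ell}4^{-t}\Bigr)\le C(1+4^\ell|Z_j-x|^2).$$

Now let $\rho_t$ refer to the fresh readings. If $\Delta_tf\neq0$, then $|Z_j-x|\le C2^{-\ell}+\rho_t$. For $t>\ell$ we thus get

$$\mathrm E(W^2A_\ell|\Delta_tf|^2)\le C16^\ell\,\mathrm E\{(1+4^\ell\rho_t^2)\rho_t^4\}\,\|f\|_{(\ell)}^2\le C16^{\ell-t}\|f\|^2_{(\ell)}.$$

In the same way, the base term contributes at most $C\,\mathrm E(1+4^\ell|\bar{\mathbf Z}_\ell-\mathbf Z|^2)\|f\|^2_{(\ell)}\le C\|f\|^2_{(\ell)}$. Summing as before finishes the proof. $\square$

*Proof of Lemma* 2. (a) By (3.2), a bounded number of functions of each level are nonzero at any point. Summing geometric series over levels gives the supremum bounds, and also the $L^2$ bounds for first and second derivatives.

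For $f$ itself, treat the constant and each coordinate separately. On $[0,1]$, use orthonormality. Outside $[0,1]$, only a bounded number of functions per level are nonzero, and those of levels $t$ and $t'$ have inner product at most $C2^{-|t-t'|/2}$ in absolute value. Their Gram matrix is therefore bounded in operator norm.

(b) Put $f_\ell=F_{\ell+1}-F_\ell$. By (3.2), $[f_\ell]_\ell\le C2^{-s\ell}$, and summation gives the statements about $F_J$. The function $r_J=\mu^J-F_J$ is the $L^2(p)$ projection of $\mu-F_J$, so $\|r_J\|_2\le C2^{-sJ}$. By (a), $\|r_J\|_{(J)}\le C2^{-sJ}$ and $[r_J]_J\le C2^{(1/2-s)J}\le C$. The statements about $\mu^J$ follow.

(c) Write

$$\mu^J=F_{\ell_0}+\sum_{\ell_0\le\ell<J}f_\ell+r_J,\qquad(\mu^J)^2=F_{\ell_0}^2+\sum_{\ell_0\le\ell<J}f_\ell(F_\ell+F_{\ell+1})+r_J(F_J+\mu^J).$$

By Lemma 1 and (b), the terms with index $\ell$ contribute at most $C\ell2^{(1-s)\ell}$ to the $L^2$ norm of $\zeta_J$, and they do not depend on $J$. The terms containing $r_J$ contribute at most $CJ2^{(1-s)J}$. The remaining terms are bounded in $L^2$ by (A4) and Lemma 1. Both claims follow. $\square$

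*Proof of Lemma* 3. Write $u=\mu-g=u_0+\sum_ju_j$ with $\int_0^1u_j=0$, so that $\|u\|_2^2=u_0^2+\sum_j\|u_j\|_2^2$. For $\lambda=(j,\ell,k)$ with $\ell\ge J$, we have $\int_0^1(u_0+u_j)\psi_{\ell k}=\mu_\lambda$. Hence

$$\langle u,\psi_\lambda\rangle_p-p_\lambda\mu_\lambda=\int_0^1(u_0+u_j)(p_j-p_\lambda)\psi_{\ell k}+\int_0^1h\,\psi_{\ell k},$$

where $h(x)=\sum_{j'\ne j}\int_0^1u_{j'}(y)p_{jj'}(x,y)\,dy$ and $p_{jj'}$ is the density of $(Z_j,Z_{j'})$.

By (A3), the first integral is bounded by $C2^{-\ell}$ times the $L^2$ norm of $u_0+u_j$ on the support of $\psi_{\ell k}$. The function $h$ has Lipschitz constant at most $C\|u\|_2$, so the second is bounded by $C2^{-3\ell/2}\|u\|_2$. Square and sum over $\lambda$, using the bounded overlap of the supports. $\square$

*Proof of Lemma* 4. The density ratio is $\Phi\{\mathbf w,h_\sigma(z)\}$, where

$$\Phi(\mathbf w,u)=(1+xu)\,\varphi(y+a^2x-u)/\bar\varphi(y).$$

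Let $\Phi_e$ and $\Phi_o$ be its even and odd parts in $u$. Define

$$g_k=\Phi_o\{\mathbf w,a\omega(Kz-k+1)\},\qquad 1+\bar g=\int_0^1\Phi_e\{\mathbf w,a\omega(t)\}\,dt,\qquad g_0=\Phi_e\{\mathbf w,h_\sigma(z)\}-1-\bar g.$$

None of these depends on $\sigma$. The cell integrals of $g_0$ vanish by definition, and those of $g_k$ vanish by the antisymmetry of $\omega$. The parities in $\mathbf w$ follow from $\Phi(-\mathbf w,-u)=\Phi(\mathbf w,u)$.

The logistic density satisfies $|\varphi^{(q)}(y+u)|\le C_q\varphi(y)$ for $|u|\le2$. The first two $u$-derivatives of $\Phi$ are therefore bounded for $|u|\le1$, which gives the bounds on $g_k$ and $g_0$.

Finally, let $u=a\omega(t)$ with $t$ uniform on $[0,1]$. This variable is symmetric with variance $a^2$. Taylor expansion gives

$$\begin{aligned}(1+\bar g)\,\bar\varphi(y)&=\bar\varphi(y+a^2x)+x\,\mathrm E\{u\,\varphi(y+a^2x-u)\}\\&=\bar\varphi(y)+a^2x\varphi'(y)-a^2x\varphi'(y)+O\{a^4\varphi(y)\}.\end{aligned}$$

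Thus $|\bar g|\le Ca^4$. $\square$

*Proof of Lemma* 5. Under $P_0$, the conditional density of $Z^i$ given $\mathcal F$ is proportional to $\mathcal L_i(z)=\prod_{r\le R_i}p_V(Z^{*i}_r-z)$ on $[0,1]$. This function is absolutely continuous, and $p_V'=0$ almost everywhere on $\{p_V=0\}$. Since $G$ vanishes at both endpoints, integration by parts gives

$$T_ig=\mathrm E_0\{G(\mathbf W^i,Z^i)S_i\,|\,\mathcal F\},\qquad S_i=\sum_{r\le R_i}(p_V'/p_V)(V_r^i).$$

Both sides are zero when $R_i=0$. By Jensen's inequality, $\mathrm E_0(T_ig)^2\le\mathrm E_0(G^2S_i^2)$.

The variables $(p_V'/p_V)(V^i_r)$ are i.i.d. with mean zero and variance $I$. The count $R_i$ is a stopping time for the filtration of $V^i_1,V^i_2,\ldots$, with all other random inputs included at time zero. Wald's second identity gives $\mathrm E_0S_i^2=I\,\mathrm E_0R_i$, which proves the first claim. If $R_i$ is nonrandom, then $S_i$ is independent of $(\mathbf W^i,Z^i)$, which proves the second. $\square$
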